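\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{The Optimal Gaussian Noise Level for Nonnegative Matrix Factorization Under Separability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much Gaussian noise a separable matrix can bear before its basis vectors can no longer be located among its columns. Consider $d$-by-$m$ separable matrices of rank $r$ whose basis matrix has smallest singular value at least $\sigma$ and whose other columns have weight vectors of 2-norm at most $1-\gamma$, where $\gamma\le 1/4$. Under mild conditions on the dimensions, the critical standard deviation of the noise is, up to absolute constants,
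\[
 \sigma\,\min\left\{\frac{\gamma}{\sqrt{\log m}},\ \frac{\sqrt{\gamma}}{(d\log m)^{1/4}}\right\}.
\]
Below this level a randomized polynomial-time algorithm finds all the basis indices, and above it every algorithm fails on some matrix. The level depends on neither the rank nor the condition number, and it allows the noise in each column to be far longer than the diameter of the noiseless data. The algorithm uses a regularized enclosing ellipsoid and no singular value decomposition. We also show that the fourth root is a benefit of linear independence: if the basis vectors are only simplicial, no algorithm attains it.
\end{abstract}

\section{Introduction}\label{Sec: Intro}

A nonnegative matrix factorization (NMF) writes a nonnegative matrix as a product of two nonnegative matrices with a small inner dimension $r$. Computing one is NP-hard \cite{Vav09}, but it becomes tractable under the separability condition \cite{Don03, Aro12a}. A matrix $A\in\Real^{d\times m}_+$ is {\it separable} if
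\begin{equation}\label{Eq: Sep}
 A=FW,\qquad F\in\Real_+^{d\times r},\qquad W=(I,K)\Pi\in\Real_+^{r\times m},
\end{equation}
where $\Pi$ is a permutation matrix. The columns of $F$ are the {\it basis vectors}. They occur among the columns of $A$, and we call the positions of the block $I$ in $W$ the {\it basis indices}. These are the anchor words of a topic model and the pure pixels of a hyperspectral image.

Mizutani \cite{Miz14} proposed to find the basis indices by ellipsoidal rounding (ER). The method reduces the data to dimension $r$ by a singular value decomposition (SVD), and it reports the points that touch the minimum-volume enclosing ellipsoid (MVEE). He proved that ER succeeds on $A+N$ whenever
\begin{equation}\label{Eq: ER}
 \|N\|_2<\sigma(1-\mu)/4,
\end{equation}
where $\sigma$ is the smallest singular value of $F$ and $\mu$ is the largest 2-norm of a column of $K$. This condition has the attractive feature that neither $r$ nor the condition number of $F$ appears in it.

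The experiments of \cite{Miz14} compare algorithms by the amount of {\it Gaussian} noise they withstand. For such noise $\|N\|_2$ grows like $\sqrt d+\sqrt m$, so (\ref{Eq: ER}) is very restrictive. It also leaves open how well any algorithm could do. We therefore study the following problem.

\begin{prob}\label{Prob: Main}
Let $M=A+N$, where $A$ is separable and the entries of $N$ are independent normal variables with mean $0$ and standard deviation $\delta$. For which $\delta$ can the basis indices be found from $M$, and for which $\delta$ can this be done in polynomial time?
\end{prob}

Our main result is that the two answers agree up to an absolute constant. With $\gamma=1-\mu\le1/4$, both are
\begin{equation}\label{Eq: Level}
 \delta_0=\sigma\,\min\left\{\frac{\gamma}{\sqrt{\log m}},\ \frac{\sqrt{\gamma}}{(d\log m)^{1/4}}\right\}.
\end{equation}
Theorem \ref{Theo: Upper} analyzes the algorithm, Theorem \ref{Theo: Lower} gives the matching impossibility result, and Corollary \ref{Coro: Level} combines them. The conditions on the dimensions are $m\ge32$, $2\le r\le\min\{d,m\}/2$ and $r^{2/3}\log m\le d$. The last one holds for every rank as long as $m\le\exp(d^{1/3})$.

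Like (\ref{Eq: ER}), the level $\delta_0$ is free of the rank and the condition number. For fixed $\gamma$ and $d\ge\log m$, it replaces $\sqrt d+\sqrt m$ by $(d\log m)^{1/4}$. We assume nothing about how the weights are distributed, so a basis vector may contribute to a single column of $A$. If there is no margin $\gamma$, the algorithm still returns nearly pure columns, and their impurity is of the optimal order.

ER requires $F$ to have full column rank. Several competing algorithms need only simpliciality, meaning that no basis vector lies in the convex hull of the others, and \cite{Miz14} notes this as a point in their favor. Theorem \ref{Theo: Simplicial} shows that the stronger assumption brings a real statistical gain. When $r=d$, a distance of about $\delta d^{1/4}$ from each basis vector to the {\it span} of the others is enough, whereas a distance of $\delta d^{1/2-\zeta}$ to their {\it convex hull} is not, for any fixed $\zeta>0$.

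Section \ref{Sec: Outline} outlines the algorithm and compares the results with earlier work. Section \ref{Sec: Ellipsoid} introduces the regularized ellipsoid. Section \ref{Sec: Algorithm} describes and analyzes the algorithm, Section \ref{Sec: Limits} proves the two impossibility results, and Section \ref{Sec: Concluding} concludes.

\subsection{Notation and Symbols}

Columns of a matrix are written with the corresponding lowercase letter, and $w_i(j)$ is the $j$th entry of $w_i$. The vector of all ones is $\one$, the $i$th unit vector is $e_i$, and $\conv(P)$ is the convex hull of the columns of $P$. The distance to the empty set is $+\infty$. Logarithms are natural. For a symmetric matrix $H\succeq I$ we put
\[
 |v|_H=(v^\top H^{-1}v)^{1/2}.
\]
This norm decreases when $H$ increases, and it satisfies
\begin{equation}\label{Eq: Norms}
 \|H^{-1}v\|_2\le |v|_H\le\|v\|_2 .
\end{equation}

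\section{Outline of the Algorithm and Comparison with Existing Results}\label{Sec: Outline}

\subsection{Preliminaries}

Throughout, $r\ge2$, and $\pi(j)$ is the basis index of $f_j$, so that $w_{\pi(j)}=e_j$. We use the assumption of \cite{Miz14}.

\begin{assump}\label{Assump: Main}
In (\ref{Eq: Sep}), {\rm (a)} the entries of each column of $W$ sum to one, and {\rm (b)} the columns of $F$ are linearly independent.
\end{assump}

We quantify (b) by
\[
 \alpha(F)=\min_j\ \dist\bigl(f_j,\ \mathrm{span}\{f_l:l\ne j\}\bigr),
\]
where the distance is Euclidean. This quantity is at least the smallest singular value $\sigma_r(F)$. If $\alpha(F)\ge\alpha>0$, the rows $h_1^\top,\ldots,h_r^\top$ of the pseudoinverse of $F$ satisfy
\begin{equation}\label{Eq: Dual}
 h_j^\top a_i=w_i(j),\qquad \|h_j\|_2\le1/\alpha .
\end{equation}
The accuracy of the algorithm will be expressed by
\begin{equation}\label{Eq: Theta}
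 \theta(\alpha)=\frac{\delta\sqrt{\log m}}{\alpha}+\frac{\delta^2\sqrt{d\log m}}{\alpha^2}.
\end{equation}
For given $d,m,r$, let $\AC(\sigma,\gamma)$ be the set of separable matrices that satisfy Assumption \ref{Assump: Main}, $\sigma_r(F)\ge\sigma$, and $\mu(K):=\max_i\|k_i\|_2\le1-\gamma$.

\subsection{Outline of the Algorithm}

Let $\delta=1$. The noise in a column has length about $\sqrt d$, which may be much larger than $\alpha$. Inner products are more reliable. The inner product of two distinct columns is off by about $(\sqrt d+\max_j\|f_j\|_2)\sqrt{\log m}$, and this error has to be compared with $\alpha^2$. The first term explains the fourth root in (\ref{Eq: Level}). The second term brings in the condition number, and most of our work goes into removing it.

To do so, we look for a norm $|\cdot|_H$ in which every basis vector has length $O(\alpha^2/\sqrt{\log m})$ but is still at distance at least $\alpha/2$ from the span of the others. A regularized MVEE achieves this if lengths of order $\sqrt r\,\alpha$ are also allowed. We then enlarge the ellipsoid greedily along at most $r$ data points. Two observations make the greedy phase work. Until a column is selected, the run is the same as if that column could never be selected, so its noise is independent of the ellipsoids on which it is tested. Moreover, a basis vector can carry a large weight in only a few selected columns, since it gets shorter each time this happens.

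Next we represent each column by its inner products with all columns in the new norm. These vectors form a separable matrix with small noise in the $\infty$-norm. Linear programs extract $r$ groups from it, each containing one basis index. A short linear functional, evaluated on fresh noise, finally picks one column from each group.

\subsection{Related Work}

\begin{itemize}
\item {\bf Worst-case noise.} Robustness theorems are known for the algorithm of Arora et al.\ \cite{Aro12a}, for Hottopixx and its refinements \cite{Bit12, Gil14a, Miz21}, and for the successive projection algorithm (SPA) \cite{Gil14b, Bar24}. Gillis and Vavasis \cite{Gil15} introduced the MVEE as a preconditioner, which is also its role here. Our greedy phase is a regularized form of SPA, and it uses the strong convexity argument of \cite{Gil14b}. Our grouping test modifies the robust loner test of \cite{Aro12a}.

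\item {\bf Random noise.} Jin et al.\ \cite{Jin24} improve SPA under Gaussian noise by estimating the affine hull and averaging nearby points. Bhattacharyya and Kannan \cite{Bha20} average over many points near each vertex. The gains of these methods depend on how the weights are spread. Passing to inner products before searching for anchors is the approach of Arora, Ge and Moitra \cite{Aro12b} for topic models.

\item {\bf Statistical tools.} Fourth roots of the dimension are classical in signal detection \cite{Bar02}, and Collier and Dalalyan \cite{Col16} found the rate $\max\{(\log m)^{1/2},(d\log m)^{1/4}\}$ for matching two noisy point sets. Splitting a Gaussian observation into independent copies is a standard device; see \cite{Lei}. Our regularized ellipsoid is a form of Bayesian D-optimal design \cite{Cha95}. Theorem \ref{Theo: Simplicial} adapts the moment-matching argument that makes testing membership in an orthant hard \cite{Jud02, Bla18}.
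\end{itemize}

\subsection{Comparison with Existing Results}

Suppose that $\gamma$ is a constant and $r^{2/3}\log m\le d$, and put $\kappa=\max_j\|f_j\|_2/\sigma$. Under Gaussian noise, the hypotheses of the robustness theorems become the following, up to constants.

\begin{center}
\begin{tabular}{|l|c|}
\hline
Algorithm & Admissible $\delta/\sigma$\\ \hline
ER \cite{Miz14} & $1/(\sqrt d+\sqrt m)$\\
SPA \cite{Gil14b} & $1/(\kappa^2\sqrt{rd})$\\
Algorithm \ref{Alg: Main} & $1/(d\log m)^{1/4}$\\ \hline
\end{tabular}
\end{center}

Preconditioned SPA \cite{Gil15} tolerates column noise of length $O(\sigma/r^{3/2})$ once the data have been reduced to dimension $r$. For well-conditioned $F$, no analysis that uses only the lengths of the noise columns can go beyond $\delta=O(\sigma/\sqrt d)$. Even with the column space of $F$ given for free, such an analysis stops at $O(\sigma/\sqrt r)$, which is below our level when $r$ is much larger than $\sqrt{d\log m}$. We know of no earlier published result that determines the noise level in Problem \ref{Prob: Main} for arbitrary weights, uniformly in $r$ and $\kappa$.

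\section{Formulation of the Regularized Ellipsoid}\label{Sec: Ellipsoid}

For $x_1,\ldots,x_m\in\Real^d$ and $R>0$, consider
\[
 \mbox{minimize }\ -\log\det L+\tr L\quad\mbox{subject to }\ x_i^\top Lx_i\le R^2\ \ (i=1,\ldots,m),\quad L\succ0 .
\]
Without the trace term, this is the origin-centered MVEE problem. With it, a solution exists whether or not the points span $\Real^d$, so no SVD is needed. Up to an additive constant, the Lagrange dual is
\begin{equation}\label{Eq: Design}
 \mathop{\mbox{maximize}}_{u\ge0}\ \ \Phi(u)=\log\det H(u)-\one^\top u,\qquad H(u)=I+R^{-2}\sum_{i=1}^m u_ix_ix_i^\top .
\end{equation}
At a maximizer, $u_i>0$ implies $|x_i|_{H(u)}=R$. Since $u_i|x_i|^2_{H(u)}\le R^2$ always holds, every maximizer lies in $[0,1]^m$. We call $u\ge0$ an {\it approximate solution} if $\Phi(u)\ge\max\Phi-1$. As $\Phi$ is concave, one can be computed in polynomial time \cite{Gro88}.

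\begin{prop}\label{Prop: Ellipsoid}
Let $x_i=a_i+z_i$, where the $a_i$ lie in a subspace of dimension $r$ and $\|z_i\|_2\le R/3$. Then every approximate solution $u$ of (\ref{Eq: Design}) satisfies $\one^\top u\le8r$ and $|a_i|_{H(u)}\le3R$ for all $i$.
\end{prop}
\begin{proof}
We have
\[
 1\ge\Phi(u+e_i)-\Phi(u)=\log\bigl(1+R^{-2}|x_i|_{H(u)}^2\bigr)-1 .
\]
Hence $|x_i|_{H(u)}\le\sqrt7R$, and $|a_i|_{H(u)}\le\sqrt7R+R/3\le3R$.

Let $H'=H(u/2)$, and let $Q$ be the orthogonal projector onto the orthogonal complement of the subspace. The matrix $I-H'^{-1}$ is bounded above both by $I$ and by $H'-I$. Using the concavity of $\log\det$ and $H(u)-H'=H'-I$, we get
\begin{align*}
 \log\det H(u)-\log\det H'&\le\tr(I-H'^{-1})\le r+\tr\bigl(Q(H'-I)\bigr)\\
 &=r+\frac1{2R^2}\sum_iu_i\|Qz_i\|_2^2\le r+\frac{\one^\top u}4 .
\end{align*}
Therefore $1\ge\Phi(u/2)-\Phi(u)\ge\one^\top u/4-r$, which gives $\one^\top u\le4(r+1)\le8r$.
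\end{proof}

\section{Description and Analysis of the Algorithm}\label{Sec: Algorithm}

The algorithm uses the following grouping procedure. Let $p_1,\ldots,p_m$ be points of a normed space, collected in $P$. We say that $i$ {\it covers} $k$ if
\[
 \dist\bigl(p_k,\ \tfrac12p_i+\tfrac12\conv(P)\bigr)\le\tfrac1{16},
\]
and that $i$ is a {\it candidate} if
\[
 \dist\bigl(p_i,\ \conv\{p_k: i\mbox{ does not cover }k\}\bigr)>\tfrac1{16}.
\]
Join two candidates by an edge if one of them covers the other. The {\it groups} of $P$ are the connected components of this graph. In the $\infty$-norm they can be found by solving $O(m^2)$ linear programs.

\begin{algorithm}[t]
\caption{Regularized Ellipsoidal Rounding for Problem \ref{Prob: Main}}\label{Alg: Main}
\textbf{Input:} $M\in\Real^{d\times m}$, the rank $r$, the noise level $\delta>0$, and $0<\alpha\le\alpha(F)$.\\
\textbf{Output:} An index set $\IC$.
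\begin{enumerate}
\item[\textbf{1:}] Draw independent standard Gaussian $d$-by-$m$ matrices $G^0,\ldots,G^5$, and let $\bar G$ be their average. Put $X^s=M/(\sqrt6\,\delta)+G^s-\bar G$ for $s=0,\ldots,5$. Replace $\alpha$ by $\alpha/(\sqrt6\,\delta)$, and set
\[
 \tau=4\sqrt{\log m},\qquad b=\alpha^2/(10^4\tau),\qquad R=b+6\sqrt r\,\alpha .
\]
\item[\textbf{2:}] Find an approximate solution $u$ of (\ref{Eq: Design}) for the columns of $X^0$. Put $H_0=H(u)$ and $\SC_0=\emptyset$.
\item[\textbf{3:}] For $t=0,\ldots,r-1$, choose $k\notin\SC_t$ that maximizes the score
\[
 s_t(k)=|x^2_k|_{H_t}^2-\tr H_t^{-1}.
\]
If $s_t(k)\le81b^2$, leave the loop. Otherwise select $k$, that is, put $\SC_{t+1}=\SC_t\cup\{k\}$ and $H_{t+1}=H_t+b^{-2}x^1_k(x^1_k)^\top$. Let $H$ and $\SC$ be the last matrix and set constructed.
\item[\textbf{4:}] Put $Y=16\alpha^{-2}H^{-1}X^3$ and $P=Y^\top X^4$. Compute the groups of $P$ in the $\infty$-norm.
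\item[\textbf{5:}] For each group $\CC$, minimize $\|Yc\|_2$ subject to $\|c\|_1\le1$ and
\[
 c^\top(p_i-p_k)\ge\tfrac12\quad\mbox{for all $i\in\CC$ and all candidates $k\notin\CC$.}
\]
With $g=Yc$, put into $\IC$ an index $i\in\CC$ that maximizes $g^\top x^5_i$.
\end{enumerate}
\end{algorithm}

The procedure is stated as Algorithm \ref{Alg: Main}. Superscripts on $G$, $X$, $Z$ and their columns are labels. Ties are broken by the smallest index, and if a problem in Step 5 is infeasible we take $c=0$. The work consists of one concave maximization, matrix arithmetic, and polynomially many linear and convex quadratic programs. As is usual for Gaussian models, we disregard the rounding of the input and of the random samples.

We first explain Step 1. The noise in an entry of $X^s$ has variance $\frac16+\frac56=1$. For two different values of $s$, the covariance is $\frac16-\frac16=0$. Hence, after dividing $A$ and $F$ by $\sqrt6\,\delta$ as we did $\alpha$, we have
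\[
 X^s=A+Z^s,\qquad s=0,\ldots,5,
\]
where the $Z^s$ are independent standard Gaussian matrices. We keep these units until Theorem \ref{Theo: Upper}, and we assume
\begin{equation}\label{Eq: Cond}
 \alpha^2\ge10^{10}\,\tau\,(\sqrt d+r^{1/3}\tau).
\end{equation}
Put $\nu=\sqrt d+\tau$. From (\ref{Eq: Cond}) and $\alpha^2=10^4\tau b$ we obtain, in turn,
\begin{equation}\label{Eq: Params}
 b\ge10^6\nu,\qquad b\ge10^6r^{1/3}\tau,\qquad b^2\ge100\,r^{1/3}\alpha^2,\qquad 3R\le5r^{1/3}b .
\end{equation}
We also have $\alpha\ge10^5\tau$.

Let $z$ be a standard Gaussian vector of dimension at most $d$, and let a vector $v$ and a matrix $0\preceq L\preceq I$ be independent of $z$. Each of the bounds
\begin{equation}\label{Eq: Gauss}
 |v^\top z|\le\tau\|v\|_2,\qquad \|z\|_2\le\nu,\qquad |z^\top Lz-\tr L|\le2\tau\nu
\end{equation}
fails with probability at most $2\exp(-\tau^2/2)=2m^{-8}$. The first two are standard. The third follows from Lemma 1 of \cite{Lau00}, by which $|z^\top Lz-\tr L|\le2\|L\|_F\sqrt x+2\|L\|_2x$ with probability at least $1-2\exp(-x)$.

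We will use at most $8m^2$ instances of (\ref{Eq: Gauss}), and we count them as they appear. Lemmas \ref{Lemm: Scores}--\ref{Lemm: Features} are statements about the event on which all of them hold. The first $3m+mr$ instances are
\begin{equation}\label{Eq: First}
 \|z^s_i\|_2\le\nu\quad(s=0,1,3),\qquad |h_j^\top z^0_i|\le\tau/\alpha\le1,
\end{equation}
for all $i$ and $j$.

\subsection{Properties of the Ellipsoid}

The matrices $H_t$ depend on the data through as many as $r$ adaptive choices. The next lemma shows that this does not weaken the concentration bounds.

\begin{lemm}\label{Lemm: Scores}
{\rm (a)} In every iteration $t$ of Step 3 and for every $i\notin\SC_t$,
\[
 \bigl|\,s_t(i)-|a_i|_{H_t}^2\bigr|\le2\tau\bigl(|a_i|_{H_t}+\nu\bigr).
\]
{\rm (b)} For every $j$, we have $\sum_{k\in\SC}(h_j^\top z^1_k)^2\le\nu^2/\alpha^2$.
\end{lemm}
\begin{proof}
(a) Fix $i$. Consider the run of Step 3 in which $i$ is excluded from every maximization. Denote its matrices by $H^{[i]}_t$, keeping them constant once it has left the loop. They are independent of $z^2_i$. For each $t<r$, apply the first and third bounds of (\ref{Eq: Gauss}) with $z=z_i^2$, $L=(H^{[i]}_t)^{-1}$ and $v=La_i$. Over all $i$, this uses $2mr$ instances.

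If $i\notin\SC_t$, the actual run has made the same first $t$ selections as the modified run, by induction on the iterations. So $H_t=H^{[i]}_t$, and
\[
 s_t(i)-|a_i|^2_{H_t}=2v^\top z+(z^\top Lz-\tr L).
\]
The claim follows from (\ref{Eq: Norms}).

(b) Let $k_1,k_2,\ldots$ be the selected indices. If there are fewer than $r$, extend the sequence to length $r$ by the smallest unused indices. The index $k_{t+1}$ is determined by $X^0$, $X^2$ and $z^1_{k_1},\ldots,z^1_{k_t}$, and it differs from $k_1,\ldots,k_t$. Given these data, $z^1_{k_{t+1}}$ is therefore standard Gaussian. It follows that $(h_j^\top z^1_{k_t}/\|h_j\|_2)_{t=1}^r$ is a standard Gaussian vector of dimension $r\le d$. Apply the second bound of (\ref{Eq: Gauss}) to it and use (\ref{Eq: Dual}). This uses $r$ instances.
\end{proof}

\begin{lemm}\label{Lemm: Round}
The matrix $H$ satisfies $|a_i|_H\le10b$ for all $i$, and $h_j^\top Hh_j\le4/\alpha^2$ for all $j$.
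\end{lemm}
\begin{proof}
Write $|\cdot|_t$ for $|\cdot|_{H_t}$, and let $\lambda_t=\max_j|f_j|_t$. By convexity, $\lambda_t=\max_i|a_i|_t$. Proposition \ref{Prop: Ellipsoid} applies to $X^0$ by (\ref{Eq: Params}) and (\ref{Eq: First}). Since $|h_j^\top x_i^0|\le2$ and $R^2\ge36r\alpha^2$, it gives
\begin{equation}\label{Eq: Start}
 \lambda_t\le\lambda_0\le5r^{1/3}b,\qquad h_j^\top H_0h_j\le\frac1{\alpha^2}+\frac{32r}{R^2}\le\frac2{\alpha^2}.
\end{equation}
For $k\in\SC_t$ we have $H_t\succeq b^{-2}x_k^1(x_k^1)^\top$, so $|x^1_k|_t\le b$, and hence
\begin{equation}\label{Eq: Selected}
 |a_k|_t\le b+\nu\le2b\qquad(k\in\SC_t).
\end{equation}

{\it One selection.} Suppose that $k$ is selected in iteration $t$. Then $\lambda_t\ge8b$, since otherwise Lemma \ref{Lemm: Scores}(a) would give $s_t(k)\le64b^2+18\tau b\le81b^2$. By (\ref{Eq: Selected}), a basis index attaining $\lambda_t$ lies outside $\SC_t$. Comparing its score with that of $k$, we get
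\[
 |a_k|_t^2\ge\lambda_t^2-4\tau(\lambda_t+\nu)\ge\lambda_t^2-8\tau\lambda_t .
\]
In particular, $|a_k|_t\ge|a_k|_t^2/\lambda_t\ge\lambda_t-b$. Let $D_j=|f_j-a_k|_t$. Since $a_k$ is the mean of the $f_j$ under the weights $w_k$,
\begin{equation}\label{Eq: Variance}
 \sum_jw_k(j)D_j^2=\sum_jw_k(j)|f_j|_t^2-|a_k|_t^2\le8\tau\lambda_t .
\end{equation}
The triangle inequality and (\ref{Eq: Selected}) give, for every $j$,
\begin{equation}\label{Eq: Drop}
 |f_j|_t\ge\lambda_t-b-D_j,\qquad |f_j|_{t+1}\le D_j+2b .
\end{equation}

{\it The first claim.} We have $8\tau\lambda_t\le40r^{1/3}\tau b\le b^2$. So by (\ref{Eq: Variance}), each selection has some $j$ with $D_j\le b$. By (\ref{Eq: Drop}), the norm of this $f_j$ falls from at least $6b$ to at most $3b$. Norms never increase, so different selections have different $j$. If $r$ selections are made, every $f_j$ thus ends with norm at most $3b$. Otherwise the loop is left in some iteration $t$. If $\lambda_t>10b$ at that time, a basis index attaining $\lambda_t$ would lie outside $\SC_t$ and have score at least $\lambda_t^2-4\tau\lambda_t>81b^2$, a contradiction.

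{\it The second claim.} Fix $j$. In a selection with $D_j\le\lambda_t/4$, the norm of $f_j$ falls by at least $\lambda_t/2-3b\ge b$, by (\ref{Eq: Drop}). By (\ref{Eq: Start}), there are at most $5r^{1/3}$ such selections. In every other selection, (\ref{Eq: Variance}) gives
\[
 w_k(j)\le128\tau/\lambda_t\le16\tau/b\le r^{-1/3}.
\]
Hence $\sum_{k\in\SC}w_k(j)^2\le5r^{1/3}+r\cdot r^{-2/3}=6r^{1/3}$. Now $h_j^\top x^1_k=w_k(j)+h_j^\top z^1_k$. So (\ref{Eq: Start}), Lemma \ref{Lemm: Scores}(b) and (\ref{Eq: Params}) yield
\[
 h_j^\top Hh_j\le\frac2{\alpha^2}+\frac2{b^2}\Bigl(6r^{1/3}+\frac{\nu^2}{\alpha^2}\Bigr)\le\frac4{\alpha^2}. \qedhere
\]
\end{proof}

\subsection{Identification of the Groups}

Let $q_j=Y^\top f_j$. The next lemma says that $P$ has the separable structure of $A$, with well-separated vertices $q_j$ and small noise.

\begin{lemm}\label{Lemm: Features}
{\rm (a)} For every $i$, we have $\|p_i-\sum_jw_i(j)q_j\|_\infty\le1/32$.

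\noindent{\rm (b)} For every $j$, there is $c_j\in\Real^m$ such that
\[
 \|c_j\|_1\le1,\qquad c_j^\top(q_j-q_l)\ge1\quad(l\ne j),\qquad \|Yc_j\|_2\le\frac4\alpha+\frac{12\nu}{\alpha^2}.
\]
\end{lemm}
\begin{proof}
(a) By (\ref{Eq: Norms}), (\ref{Eq: First}) and Lemma \ref{Lemm: Round},
\[
 \|y_k\|_2\le16\alpha^{-2}(10b+\nu)\le176\,b/\alpha^2\le1/(32\tau).
\]
The vector in (a) has entries $y_k^\top z^4_i$, and $Y$ is independent of $Z^4$. The claim follows from $m^2$ instances of (\ref{Eq: Gauss}).

(b) Let $v$ be the difference between $f_j$ and the point of $\conv\{f_l:l\ne j\}$ nearest to it in the norm $|\cdot|_H$, and put $\rho=|v|_H$. The optimality of the nearest point gives
\[
 v^\top H^{-1}(f_j-f_l)\ge\rho^2\qquad(l\ne j).
\]
We also have $1=h_j^\top v\le(h_j^\top Hh_j)^{1/2}\rho$, so $\rho\ge\alpha/2$ by Lemma \ref{Lemm: Round}.

Write $v=A\xi$, where $\xi$ is supported on the basis indices, $\|\xi\|_1=2$ and $\|\xi\|_2\le\sqrt2$. Both $\xi$ and $H$ are independent of $Z^3$. Given them, $Z^3\xi/\|\xi\|_2$ is standard Gaussian. Using $r^2$ instances of (\ref{Eq: Gauss}) over all $j$, we obtain $\|Z^3\xi\|_2\le\sqrt2\nu$ and, for $l\ne j$,
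\[
 |(Z^3\xi)^\top H^{-1}(f_j-f_l)|\le\sqrt2\,\tau\cdot20b\le\alpha^2/8\le\rho^2/2 .
\]
Put $c_j=\alpha^2\xi/(8\rho^2)$. Then $\|c_j\|_1\le1$ and $Yc_j=2\rho^{-2}H^{-1}(v+Z^3\xi)$. Therefore $c_j^\top(q_j-q_l)=(Yc_j)^\top(f_j-f_l)\ge1$, and
\[
 \|Yc_j\|_2\le2\rho^{-2}(\rho+\sqrt2\nu)\le4/\alpha+12\nu/\alpha^2. \qedhere
\]
\end{proof}

The following lemma is deterministic and holds in any norm.

\begin{lemm}\label{Lemm: Groups}
Suppose that $\|p_i-\sum_jw_i(j)q_j\|\le1/32$ for all $i$. Suppose also that there are vectors $c_j$ of dual norm at most $1$ with $c_j^\top(q_j-q_l)\ge1$ for all $l\ne j$. Then $P$ has exactly $r$ groups, and they can be numbered so that $\pi(j)\in\CC_j$. Moreover, $c_j^\top(p_i-p_k)\ge1/2$ for all $i\in\CC_j$ and all candidates $k\notin\CC_j$.
\end{lemm}
\begin{proof}
Let $\epsilon=1/32$ and $\psi_j(x)=c_j^\top(q_j-x)$. The function $\psi_j$ is affine and 1-Lipschitz, with $\psi_j(q_j)=0$ and $\psi_j(q_l)\ge1$ for $l\ne j$. Hence
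\begin{equation}\label{Eq: Depth}
 \psi_j(p_i)\ge1-w_i(j)-\epsilon\ge-\epsilon,\qquad \psi_j(p_{\pi(j)})\le\epsilon .
\end{equation}
If $i$ covers $k$, then $\psi_j(p_k)\ge\frac12\psi_j(p_i)-\frac12\epsilon-2\epsilon$, that is,
\begin{equation}\label{Eq: Cover}
 \psi_j(p_i)\le2\psi_j(p_k)+5\epsilon\qquad\mbox{for all }j .
\end{equation}
We will also use that, for every $k$,
\begin{equation}\label{Eq: Represent}
 \Bigl\|p_k-\sum_lw_k(l)\,p_{\pi(l)}\Bigr\|\le2\epsilon .
\end{equation}

By (\ref{Eq: Represent}), $\pi(j)$ covers every $k$ with $w_k(j)\ge1/2$, including itself. Every $k$ that it does not cover has $\psi_j(p_k)\ge1/2-\epsilon$. The convex hull of these points is thus at distance at least $1/2-2\epsilon>2\epsilon$ from $p_{\pi(j)}$. So $\pi(j)$ is a candidate.

Conversely, (\ref{Eq: Represent}) shows that an index covering no basis index is not a candidate. Let $\CC_j$ be the set of candidates that cover $\pi(j)$. These sets contain all the candidates, and each of them is connected through $\pi(j)$. For $i\in\CC_j$, (\ref{Eq: Depth}) and (\ref{Eq: Cover}) give $\psi_j(p_i)\le7\epsilon$, and then $w_i(j)\ge1-8\epsilon$. Consequently,
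\begin{equation}\label{Eq: Gap}
 \psi_j(p_i)\le7\epsilon,\qquad \psi_l(p_i)\ge1-9\epsilon=23\epsilon\qquad(i\in\CC_j,\ l\ne j).
\end{equation}
In particular, the sets $\CC_j$ are disjoint. If $i\in\CC_j$ covered some $k\in\CC_l$ with $l\ne j$, then (\ref{Eq: Cover}) would give $\psi_l(p_i)\le19\epsilon$, contrary to (\ref{Eq: Gap}). Hence the $\CC_j$ are the groups. Finally, $c_j^\top(p_i-p_k)=\psi_j(p_k)-\psi_j(p_i)\ge16\epsilon=1/2$ by (\ref{Eq: Gap}).
\end{proof}

\subsection{Robustness to Gaussian Noise}

The preceding lemmas give the guarantee for the algorithm, which we state in the original units.

\begin{theo}\label{Theo: Upper}
Let $M$ be as in Problem \ref{Prob: Main}, with Assumption \ref{Assump: Main} and $\alpha(F)\ge\alpha$. Suppose that
\begin{equation}\label{Eq: Main cond}
 \alpha^2\ge10^{12}\,\delta^2\bigl(\sqrt{d\log m}+r^{1/3}\log m\bigr).
\end{equation}
Then, with probability at least $1-1/m$, Algorithm \ref{Alg: Main} returns $r$ indices that can be numbered $i_1,\ldots,i_r$ so that
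\[
 w_{i_j}(j)\ge1-2400\,\theta(\alpha),\qquad j=1,\ldots,r .
\]
If $2400\,\theta(\alpha)<1-\mu(K)$, these are exactly the basis indices.
\end{theo}
\begin{proof}
After the rescaling in Step 1, (\ref{Eq: Main cond}) implies (\ref{Eq: Cond}). By Lemmas \ref{Lemm: Features} and \ref{Lemm: Groups}, Step 4 finds groups $\CC_1,\ldots,\CC_r$ with $\pi(j)\in\CC_j$, and $c_j$ is feasible in Step 5 for $\CC_j$. So the optimal solution $c$ and the vector $g=Yc$ satisfy $\|g\|_2\le4/\alpha+12\nu/\alpha^2$. The constraint for $i=\pi(j)$ and $k=\pi(l)$, together with Lemma \ref{Lemm: Features}(a), gives
\[
 g^\top(f_j-f_l)=c^\top(q_j-q_l)\ge\tfrac12-\tfrac1{16}\ge\tfrac14\qquad(l\ne j).
\]
The groups and their vectors $g$ are independent of $Z^5$. With at most $m$ further instances of (\ref{Eq: Gauss}), we have $|g^\top z^5_i|\le\tau\|g\|_2$ for every group and each of its members $i$. The chosen index $i=i_j$ satisfies $g^\top x^5_i\ge g^\top x^5_{\pi(j)}$, so
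\[
 \tfrac14\bigl(1-w_i(j)\bigr)\le g^\top(f_j-a_i)\le2\tau\|g\|_2 .
\]
Thus
\[
 1-w_i(j)\le\frac{32\tau}\alpha+\frac{96\tau\nu}{\alpha^2}\le\frac{33\tau}\alpha+\frac{96\tau\sqrt d}{\alpha^2}.
\]
In the original units, the right-hand side is at most $2400\,\theta(\alpha)$.

We have used at most $4m+r+3mr+m^2+r^2\le8m^2$ instances of (\ref{Eq: Gauss}). The probability that one of them fails is at most $16m^{-6}\le1/m$. The last statement holds because no entry of $K$ exceeds $\mu(K)$.
\end{proof}

\begin{remark}\label{Rem: Low}
Suppose that $\alpha\ge320\,\delta(\sqrt d+\sqrt{\log m})$, so that $\alpha\ge32\nu$ after rescaling. Then a simpler algorithm gives the conclusion of Theorem \ref{Theo: Upper} without (\ref{Eq: Main cond}). Skip Steps 2 and 3, take $Y=I/\alpha$, and use the 2-norm in place of both the $\infty$-norm and the 1-norm. Lemma \ref{Lemm: Features} then holds in these norms, by $\|z_i^4\|_2\le\nu$ and with $c_j=\alpha h_j$. The rest of the proof is unchanged.
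\end{remark}

\section{Limits on the Noise Level}\label{Sec: Limits}

The results of this section apply to all randomized algorithms, whatever their running time, and even if they know all the parameters.

\subsection{Optimality of the Noise Level}

In the hard instance, one basis vector is hidden among many identical mixtures. The direction in which it stands out must be learned from a single other column.

\begin{theo}\label{Theo: Lower}
Let $m\ge32$, $2\le r\le\min\{d,m\}/2$ and $0<\gamma\le1/4$. Suppose that $\theta(\sigma)\ge10^4\gamma$. Then for every algorithm there is a matrix $A\in\AC(\sigma,\gamma)$ on which it returns the basis indices with probability less than $1/2$.
\end{theo}
\begin{proof}
By scaling, let $\delta=1$. Choose orthonormal vectors $u_3,\ldots,u_r$ orthogonal to $\one$. Let $V$ be the orthogonal complement of $\one,u_3,\ldots,u_r$. Its dimension $n=d-r+1$ is at least $\max\{3,d/2\}$. Draw $v$ from the Gaussian distribution on $V$ with covariance $s^2I$, where $ns^2=400\sigma^2$. With $\beta=2\gamma$ and a large number $T$, put
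\[
 f_1=T\one-\beta v,\qquad f_2=T\one+(1-\beta)v,\qquad f_j=T(\one+u_j)\quad(j\ge3).
\]
The last $r-1$ columns of $A$ are $f_2,\ldots,f_r$. Among the first $q=m-r+1$ columns, one with a uniformly random index $J$ is $f_1$. All the others equal $T\one=(1-\beta)f_1+\beta f_2$.

We check that $A\in\AC(\sigma,\gamma)$ with probability at least $0.9$. First, $\mu(K)^2=1-4\gamma+8\gamma^2\le(1-\gamma)^2$. Next, $F\ge0$ if $\|v\|_2\le T$. Finally,
\[
 \|Fc\|_2^2=T^2d\,(\one^\top c)^2+T^2\sum_{j\ge3}c(j)^2+\|v\|_2^2\bigl((1-\beta)c(2)-\beta c(1)\bigr)^2 .
\]
The minimum over unit vectors $c$ is nondecreasing in $\|v\|_2$, and it tends to $\|v\|_2^2/2$ as $T\to\infty$. So for large $T$ we have $\sigma_r(F)\ge\sigma$ whenever $\|v\|_2\ge2\sigma$. Since $\mathrm E[1/\chi^2_n]=1/(n-2)$, Markov's inequality gives $\Pr(\|v\|_2<2\sigma)\le n/(100(n-2))\le0.03$. We also take $T$ so large that $\Pr(\|v\|_2>T)\le0.07$.

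Now we bound the average success probability. Write the $V$-component of the noise in the column of $f_2$ as $(1-\beta)z'+\sqrt{1-(1-\beta)^2}\,z''$, with independent standard Gaussian $z',z''\in V$. Reveal $y=v+z'$ to the algorithm. Given $y$, the last $r-1$ columns of $M$ are independent of $J$ and the first $q$ columns. Also given $y$, the vector $v$ is Gaussian with mean $\eta y$ and covariance $\eta I$, where $\eta=s^2/(1+s^2)\le\min\{1,s^2\}$.

Subtract $T\one$ from the first $q$ columns. Given $y$ and $J$, they are independent and standard Gaussian, except that the $V$-component of column $J$ has mean $-\beta\eta y$ and covariance $(1+\beta^2\eta)I$. The Kullback--Leibler divergence of their law from the standard Gaussian law is
\[
 \tfrac12\beta^2\eta^2\|y\|_2^2+\tfrac n2\bigl(\beta^2\eta-\log(1+\beta^2\eta)\bigr).
\]
Its expectation bounds the mutual information between $J$ and $(M,y)$. Since $\mathrm E\|y\|_2^2=n(1+s^2)$ and $x-\log(1+x)\le x^2/2$ for $x\ge0$, the expectation is at most
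\[
 \beta^2n\eta s^2\le4\gamma^2\min\{ns^2,ns^4\}\le1.28\cdot10^6\,\gamma^2\min\{\sigma^2,\sigma^4/d\}\le0.052\log m .
\]
The last inequality holds because one of the two terms of $\theta(\sigma)$ is at least $5000\gamma$.

We have $q\ge m/2\ge16$, and so $\log q\ge0.8\log m$. By Fano's inequality \cite{Cov06}, $J$ is identified with probability at most $(0.052\log m+\log2)/\log q<1/3$. Conditionally on $A\in\AC(\sigma,\gamma)$, the probability is below $1/(3\cdot0.9)<1/2$. Some matrix of the class therefore has the stated property.
\end{proof}

In this construction, every mixed column has all its weights at most $1-2\gamma$. Taking $\gamma=\min\{\theta(\sigma)/10^4,1/4\}$ shows that the error bound of Theorem \ref{Theo: Upper} is optimal up to a constant. For exact recovery, we obtain the answer to Problem \ref{Prob: Main}.

\begin{coro}\label{Coro: Level}
Let $m\ge32$, $2\le r\le\min\{d,m\}/2$ and $0<\gamma\le1/4$. Suppose that $r^{2/3}\log m\le d$ or $\log m\ge d$, and let $\delta_0$ be as in (\ref{Eq: Level}).
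\begin{enumerate}
\item[\rm(a)] If $\delta\le10^{-7}\delta_0$, a randomized polynomial-time algorithm, given $M$, $r$, $\delta$ and $\sigma$, finds the basis indices of every $A\in\AC(\sigma,\gamma)$ with probability at least $1-1/m$.
\item[\rm(b)] If $\delta\ge10^4\delta_0$, no algorithm finds them with probability at least $1/2$ for every $A\in\AC(\sigma,\gamma)$.
\end{enumerate}
\end{coro}
\begin{proof}
In (a) we have $\theta(\sigma)\le2\cdot10^{-7}\gamma$, and hence $2400\,\theta(\sigma)<1-\mu(K)$. Take $\alpha=\sigma$. If $r^{2/3}\log m\le d$, then $r^{1/3}\log m\le\sqrt{d\log m}$. Since $\delta^2\sqrt{d\log m}\le10^{-14}\sigma^2$, condition (\ref{Eq: Main cond}) holds and Theorem \ref{Theo: Upper} applies. If $\log m\ge d$, Remark \ref{Rem: Low} applies. In (b) we have $\theta(\sigma)\ge10^4\gamma$, and Theorem \ref{Theo: Lower} applies.
\end{proof}

\subsection{Full Column Rank versus Simpliciality}

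Let $\alpha_{\rm c}(F)=\min_j\dist(f_j,\conv\{f_l:l\ne j\})$, with Euclidean distance. For $d=r$, $m=r+1$ and $\mu(K)\le3/4$, Theorem \ref{Theo: Upper} recovers the basis indices once $\alpha(F)$ exceeds a constant times $\delta(r\log r)^{1/4}$. We now show that $\alpha_{\rm c}(F)$ cannot take the place of $\alpha(F)$.

\begin{theo}\label{Theo: Simplicial}
Fix $\zeta>0$. Let $r$ be sufficiently large, $d\ge r$ and $m=r+1$. For every algorithm there is a separable matrix satisfying Assumption \ref{Assump: Main}(a), $\mu(K)\le3/4$ and $\alpha_{\rm c}(F)\ge\delta\,r^{1/2-\zeta}$ on which it returns the basis indices with probability less than $2/3$.
\end{theo}
\begin{proof}
Let $\delta=1$ and $n=r-3$. Fix an integer $D>\max\{1,1/\zeta\}$, and put $t=n^{-1/D}$. Let $B$ be binomial with parameters $D$ and $1/2$. Let $\omega_1$ and $\omega_0$ be the laws of $t(B-1)$ conditioned on $B$ being even and odd, respectively. Then $\omega_0$ is supported on $[0,D]$. The law $\omega_1$ is supported on $[-1,D]$ and has mass $2^{1-D}$ at $-t$.

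Let $\varphi$ be the standard normal density, and put $\varphi_k=\omega_k*\varphi$. The function
\[
 \varphi_1(x)-\varphi_0(x)=2^{1-D}\sum_{k=0}^D(-1)^k\binom Dk\varphi\bigl(x-t(k-1)\bigr)
\]
is $2^{1-D}$ times a finite difference of order $D$ and step $t$. Its absolute value is thus at most $t^D\sup_{|s|\le D}|\varphi^{(D)}(x-s)|$. Also, $\varphi_0(x)\ge\varphi(|x|+D)$. Therefore
\[
 \int\frac{(\varphi_1-\varphi_0)^2}{\varphi_0}\le C_D\,t^{2D}=\frac{C_D}{n^2},
\]
where the finite constant $C_D$ depends only on $D$. The Kullback--Leibler divergence between the $n$-fold products of $\varphi_1$ and $\varphi_0$ is then at most $C_D/n$. By Pinsker's inequality, their total variation distance tends to zero.

Let $y,y'\in\Real^d$ be independent, with their first $n$ entries drawn independently from $\omega_1$ and $\omega_0$, respectively, and their other entries zero. Put $T=4nD$. The first $r-1$ columns of $A$ are
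\[
 Te_1,\ \ldots,\ Te_n,\ Te_{n+1},\ -Te_{n+1},
\]
and the last two are $y$ and $y'$ in random order. Adding $T\one$ to every column makes the matrix nonnegative and changes nothing else in the argument.

All columns other than $y'$ are the basis vectors. The vector $y'$ is their convex combination with weight $y'(i)/T$ on $Te_i$ for $i\le n$, and with the remaining weight divided equally between $\pm Te_{n+1}$. Hence $\mu(K)^2\le\frac12+\frac1{16}=(3/4)^2$.

Each of the first $r-1$ basis vectors is at distance at least $T-D$ from the convex hull of the others, as a single coordinate shows. The distance from $y$ to the convex hull of the others is at least the norm of its negative part. By the law of large numbers, with probability tending to one this norm is at least
\[
 (2^{-D}nt^2)^{1/2}=2^{-D/2}n^{1/2-1/D}\ge r^{1/2-\zeta}.
\]
So $A$ has the required properties with probability $1-o(1)$. The laws of $M$ under the two orders of $y$ and $y'$ have total variation distance $o(1)$. The average success probability is therefore at most $1/2+o(1)$, also after conditioning on those properties.
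\end{proof}

\section{Concluding Remarks}\label{Sec: Concluding}

We have determined, up to absolute constants, the level of Gaussian noise at which the basis indices of a separable matrix can be recovered, and we have shown that it is attained in polynomial time. The two parameters $\sigma$ and $\mu$ of \cite{Miz14}, together with the size of the matrix, suffice to describe it. That paper closes by asking for a method without an SVD, ideally consisting of a single computation. Algorithm \ref{Alg: Main} needs no SVD, although it has several stages.

Three limitations remain. First, Corollary \ref{Coro: Level} omits the range $d/r^{2/3}<\log m<d$, where the term $r^{1/3}\log m$ in (\ref{Eq: Main cond}) can dominate. We do not know whether that term is necessary. Second, Step 1 relies on the noise being Gaussian with known variance. An extension to the count noise of document data would be of interest. Third, our constants were chosen to keep the proofs short and are far too large for practical use, and we have not run numerical experiments. It is natural to ask whether a single convex program attains the level (\ref{Eq: Level}) with moderate constants.

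\end{document}
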